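# When Partial Correlation Screening Reduces to Marginal Screening: Sharp Spectral Conditions for Label-Invariant Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial correlation screening seeks conditional dependencies among $p$ features from a very small sample of size $n$. For fixed $n$ and weak dependence, the leading methods behave asymptotically like marginal correlation screening. This paper shows that the phenomenon is shared by every method that uses standardized features and ignores their labels.

Let the data be Gaussian or vector-elliptical, with a correlation matrix whose extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. Suppose that $n=o(\log p)$ and
$$\lambda_{\max}\lambda_{\min}^{-(n-2)/2}\le p^{1-\epsilon}.$$
Then any such method reports a pair with the same probability, up to $o(1)$, as a single rule that sees only the sample correlation of that pair. This holds for all pairs outside a set of $o(p)$ features, provided their correlation is not too close to $\pm1$. No sparsity is assumed. For sign-invariant methods, no pair is excepted if $\lambda_{\min}$ is bounded below and $\lambda_{\max}\le p^{1/2-\epsilon}$. Both exponents, $1$ and $1/2$, are sharp.

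In the second setting, correlation thresholding has the asymptotically optimal ROC curve, and a valid test of zero partial correlation has asymptotically no power beyond its level at any edge. Finally, for fixed $n$, $\lambda_{\min}$ bounded below and arbitrary $\lambda_{\max}$, a reduction holds for almost all pairs once polylogarithmically many principal components are supplied.

## 1 Introduction

A large marginal correlation between two features may be caused by a third. Partial correlations remove such indirect effects, and in the Gaussian case their nonzero values define the conditional independence graph. Many applications ask for this graph when the features vastly outnumber the samples.

One line of work studies exact recovery of the graph. At fixed degree and edge strength, the required sample size is of order $\log p$ (Wang et al., 2010; Misra et al., 2020). The lower bounds concern worst-case models and perfect recovery. They leave room for a method that, with fewer samples, still ranks direct associations above indirect ones.

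A second line of work pursues this more modest goal. Hero and Rajaratnam (2011, 2012) developed screening with $n$ fixed and $p\to\infty$. Their partial correlation method, PCS-Hub, thresholds a standardized generalized inverse of the sample correlation matrix. Neo, Radchenko and Rajaratnam (2025) observed that its estimates can be nearly identical to marginal correlations, and proposed the regression-based method PARSEC as a remedy. Yet the proof of their Theorem 1 shows that, under weak dependence, the PARSEC estimates also approach the sample marginal correlations uniformly. Their exact p-values, moreover, are derived for a diagonal covariance matrix, which is a much stronger hypothesis than one zero partial correlation. This leaves the motivating question open: with so few samples, can any method use the other $p-2$ features to do more than marginal screening?

In this paper we answer the question for all methods that use standardized features and ignore their labels. The main result is a finite-sample inequality, valid for every nonsingular correlation matrix. It shows that the answer is negative, for almost every pair, when $\lambda_{\max}\lambda_{\min}^{-(n-2)/2}$ is below $p$ on the logarithmic scale and $n=o(\log p)$. An example shows that this boundary cannot be improved. The conclusion holds model by model, and it covers methods of any computational cost, including those tuned with knowledge of the unlabeled model.

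The closest earlier results are of two kinds. The first concern individual estimators: Proposition 3 of Hero and Rajaratnam (2012), the proof just mentioned, and the link between the graphical lasso and thresholding (Mazumder and Hastie, 2012). The second come from compound decision theory, where permutation-invariant rules for *independent* observations are nearly matched by coordinatewise rules (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024). Our theorems are counterparts in which the observations are dependent and the decisions concern the dependence itself. We borrow the idea that a shuffled noisy sample carries little information from work on permutation channels (Makur, 2020; Tang and Polyanskiy, 2023). One proof also uses the "blanket" decomposition of Balle et al. (2019).

Section 2 describes the model and the class of methods. Section 3 states the results and their consequences for inference. All proofs are in Appendix A.

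## 2 Methodology

### 2.1 Preliminaries

Let $n,p\ge3$, and put $m=n-1$ and $d=n-2$. We observe $n$ independent Gaussian vectors in $\mathbb R^p$ with a common distribution. The means and variances are arbitrary, and the correlation matrix $\Sigma=(\rho_{jk})$ is nonsingular. A pair $(j,k)$ is an *edge* if its partial correlation is nonzero, that is, if $(\Sigma^{-1})_{jk}\ne0$.

After projecting away the mean and dividing by the population standard deviation, feature $j$ becomes a centered Gaussian vector $X_j\in\mathbb R^m$, with $\operatorname{Cov}(X_j,X_k)=\rho_{jk}I_m$. Its *U-score* $U_j=X_j/|X_j|$ is observable. It has the uniform law $\sigma$ on the unit sphere $S^d\subset\mathbb R^m$. The sample correlation is $r_{jk}=\langle U_j,U_k\rangle$.

In the vector-elliptical model of Neo et al. (2025), the whitened data matrix is spherically distributed in $\mathbb R^{np}$. Its overall length cancels from the U-scores, so they have the same joint law as in the Gaussian model. Our results therefore cover that model too.

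### 2.2 Invariant screening rules

Let $B$ be an ordered $q$-tuple of distinct features. Write $U_B$ for their U-scores, $\Sigma_B$ for their correlation matrix, and $C_B$ for the *unordered* collection of the other $p-q$ U-scores.

An **invariant rule** reports $B$ with probability
$$\phi_B=\phi(U_B,C_B)\in[0,1],$$
where the measurable function $\phi$ is the same for all $B$. Equivalently, relabeling the features relabels the output. Edge screening has $q=2$ and hub screening has $q=1$. The rule is **two-sided** if it is also unchanged when any $U_j$ is replaced by $-U_j$.

Two-sided invariant rules include PARSEC, PCS-Hub, limited-order partial correlation methods that treat all conditioning sets alike, and the graphical lasso applied to the sample correlation matrix. The function $\phi$ may depend on $n$, $p$ and even $\Sigma$. An arbitrary rule based on U-scores becomes invariant when averaged over a uniformly random labeling. Invariance thus excludes only prior knowledge about which feature is which.

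A **marginal rule** reports $(j,k)$ with probability $\psi(r_{jk})$, for one function $\psi:[-1,1]\to[0,1]$. Its overall probability of reporting a pair depends on the pair only through $\rho_{jk}$.

## 3 Theoretical properties of invariant rules

### 3.1 Preliminaries

Write $\mathcal L$ for the law of a random object and $\mathrm{TV}$ for total variation distance. Let $Q$ be a Markov kernel that takes $q$ U-scores and simulates the remaining collection. Its error at $B$ is
$$\Delta_Q(B)=\mathrm{TV}\big(\mathcal L(U_B,C_B),\ \mathcal L(U_B)\otimes Q\big).$$
If one kernel has small error at many tuples, then at those tuples the other features can be replaced by simulated ones. For $0<\eta\le1$, define
$$D(\eta)=\left[\frac{360}{\sqrt\eta}\left(1+\frac{\log p}{d}\right)\right]^{d}.$$
When $n=o(\log p)$, we have $D(\eta)=\eta^{-d/2}p^{o(1)}$.

### 3.2 Theoretical Results

**Result 1.** The main inequality holds for all $n,p\ge3$.

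**Theorem 1.** *Let the eigenvalues of $\Sigma$ lie in $[\tau,K]$, where $\tau>0$, and let $1\le q<p$. There is a kernel $Q$, depending only on $\Sigma$, $n$ and $q$, such that every family $\mathcal B$ of disjoint $q$-tuples satisfies*
$$\sum_{B\in\mathcal B}\lambda_{\min}(\Sigma_B)\,\Delta_Q(B)^2\ \le\ 16\,q\,K\,D(\tau)\log(p+1).$$

**Corollary 1.** *Fix $\epsilon\in(0,1)$. Suppose that $n=o(\log p)$ and*
$$K\tau^{-(n-2)/2}\le p^{1-\epsilon}.\tag{1}$$
*For all large $p$ there is a set $\mathcal X$ of at most $p^{1-\epsilon/5}$ features, not depending on the rule, with the following properties.*

*(a) For every invariant edge rule $\phi$ there is a marginal rule $\psi$ such that*
$$|E\phi_{jk}-E\psi(r_{jk})|\le p^{-\epsilon/4}$$
*for all distinct $j,k\notin\mathcal X$ with $|\rho_{jk}|\le1-p^{-\epsilon/4}$.*

*(b) For every invariant hub rule $\phi$ there is a number $a$ such that $|E\phi_j-a|\le p^{-\epsilon/4}$ for all $j\notin\mathcal X$.*

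**Remark 1.** Among the pairs covered by (a), an edge and a non-edge with equal marginal correlations are reported with asymptotically equal probabilities. An edge with zero marginal correlation is treated like an independent pair, whatever its partial correlation.

**Result 2.** When a graph has few edges, all of them could touch $\mathcal X$. The next theorem removes the exceptional set for two-sided rules.

For $\tau\in(0,1]$ and $\epsilon\in(0,1/8]$, let $\mathcal M_p(\tau,\epsilon)$ be the set of correlation matrices with eigenvalues in $[\tau,p^{1/2-\epsilon}]$. Let $C_B^\pm$ be $C_B$ with each point multiplied by an independent random sign. A two-sided rule satisfies $\phi(U_B,C_B)=\phi(U_B,C_B^\pm)$.

**Theorem 2.** *There is $\gamma=\gamma(\tau,\epsilon)>0$ such that the following holds for each fixed $q$. If $n\le\gamma\log p$ and $\Sigma\in\mathcal M_p(\tau,\epsilon)$, then there is a probability law $Q$ with*
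$$\max_B\ \mathrm{TV}\big(\mathcal L(U_B,C_B^\pm),\ \mathcal L(U_B)\otimes Q\big)\le Cp^{-\gamma}.$$
*The maximum is over all $q$-tuples, and $C$ depends only on $\tau$, $\epsilon$ and $q$.*

Here $Q$ does not depend on $U_B$. To a two-sided rule, the other features amount to an independent randomization that has the same law for every tuple.

**Result 3.** Both spectral exponents are sharp.

**Theorem 3.** *Let $p\to\infty$ and $4\le K\le p/4$.*

*(a) Suppose that $\big(K\tau^{-(n-2)/2}/p\big)^{1/(n-2)}\to\infty$. There are correlation matrices with eigenvalues in $[\tau,K]$ and a two-sided invariant rule for which:*

- *at least $p/12$ disjoint edges, of marginal correlation $0$ and partial correlation $-1/3$, are each reported with probability $1-o(1)$;*
- *at least $p/12$ disjoint non-edges, of marginal correlation $0$, are each reported with probability $o(1)$.*

*(b) Suppose that $n$ is fixed and $K/\sqrt p\to\infty$. There are correlation matrices with eigenvalues in $[1/2,K]$ and a two-sided invariant rule that reports two pairs of marginal correlation $1/2$ with different limiting probabilities.*

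**Remark 2.** The hypothesis of (a) holds if $n=o(\log p)$ and $K\tau^{-(n-2)/2}\ge p^{1+\epsilon}$. Thus the conclusion of Corollary 1 can fail as soon as the exponent in (1) exceeds $1$. The theorem does not assert that every graph can be learned beyond this boundary.

**Result 4.** Strong common factors give $\lambda_{\max}$ of order $p$, which violates (1). The last theorem shows that the leading principal components then account for whatever more a rule can do. Let $w_1,w_2,\ldots$ be orthonormal eigenvectors of $\Sigma$ in decreasing order of eigenvalue. Let $\Xi_\nu=(\sum_jw_{ij}X_j)_{i\le\nu}$ be the scores on the first $\nu$ population components.

**Theorem 4.** *Fix $n$ and $\tau>0$, let $p$ be large, and put $\nu=\lceil(\log p)^{3n/2}\rceil$. Suppose only that $\lambda_{\min}(\Sigma)\ge\tau$. For every invariant edge rule $\phi$ there is a $[0,1]$-valued function $\psi$ such that every family $\mathcal B$ of disjoint pairs satisfies*
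$$\frac1p\sum_{(j,k)\in\mathcal B}\big|E\phi_{jk}-E\psi(X_j,X_k,\Xi_\nu)\big|^2\le\frac{C(n,\tau)}{(\log p)^2}.$$

### 3.3 Consequences for ultra-high dimensional inference

Let $P_0(c,n)$ be the spherical cap probability, that is, $P(|r_{jk}|>c)$ when $\rho_{jk}=0$. For $\alpha\in(0,1)$, define $c_\alpha$ by $P_0(c_\alpha,n)=\alpha$.

**Corollary 2.** *Let $p\to\infty$, with $\Sigma\in\mathcal M_p(\tau,\epsilon)$ and $n\le\gamma(\tau/4,\epsilon)\log p$. Let $\phi$ be a two-sided invariant rule.*

*(a) **ROC curve.** If the expected fraction of ordered pairs reported tends to $\alpha\in(0,1)$, then, uniformly over pairs,*
$$E\phi_{jk}\le P(|r_{jk}|>c_\alpha)+o(1).$$
*Correlation thresholding attains this bound. For fixed $n$, so does PARSEC.*

*(b) **Valid tests.** Suppose that $\phi$ reports each non-edge with probability at most $\alpha$ under every model in $\mathcal M_p(\tau/4,\epsilon)$. Then $\max_{j\ne k}E\phi_{jk}\le\alpha+o(1)$ under $\Sigma$.*

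*(c) **Hubs.** A hub rule satisfies $\max_{j,k}|E\phi_j-E\phi_k|\to0$.*

Part (a) gives an optimality property of PARSEC, which it shares with marginal screening. Part (b) shows that the limited null hypothesis behind its p-values cannot be repaired within this class of rules. A p-value that is valid for the hypothesis of one zero partial correlation is asymptotically powerless. This resembles the theorem of Shah and Peters (2020) for nonparametric conditional independence, but here all models are Gaussian. The proof shows that validity is needed only at models with eigenvalues in $[\tau/4,\max\{\lambda_{\max}(\Sigma),3\}]$.

## 4 Conclusion

Under (1) and $n=o(\log p)$, the resemblance between partial and marginal correlation screening is a property of every invariant method. The exponent in (1) is sharp. So is the exponent $1/2$ below which two-sided rules have no exceptional pairs.

The approximations are additive, so they do not compare ratios of vanishing probabilities. The constants have not been optimized, and the bounds are uninformative at sizes such as $n=30$ and $p=1000$. They therefore do not conflict with the finite-sample gains reported for PARSEC. We have not determined the exact boundary when $n$ is proportional to $\log p$.

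## References

- Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*.
- Carlen, E. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19.
- Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Hannan, J. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26.
- Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. *J. Amer. Statist. Assoc.* 106.
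- Hero, A. and Rajaratnam, B. (2012). Hub discovery in partial correlation graphs. *IEEE Trans. Inform. Theory* 58. arXiv:1109.6846.
- Itô, K. and McKean, H. (1965). *Diffusion Processes and Their Sample Paths*. Springer.
- Makur, A. (2020). Coding theorems for noisy permutation channels. *IEEE Trans. Inform. Theory* 66.
- Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *J. Mach. Learn. Res.* 13.
- Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*. arXiv:1703.04886.
- Neo, E., Radchenko, P. and Rajaratnam, B. (2025). Large scale partial correlation screening with uncertainty quantification. arXiv:2509.17128.
- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
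- Tang, J. and Polyanskiy, Y. (2023). Capacity of noisy permutation channels. *IEEE Trans. Inform. Theory* 69.
- Tchakaloff, V. (1957). Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.* 81.
- Wang, W., Wainwright, M. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *IEEE ISIT*.

## Appendix A. Proofs

### A.1 Additional notation and two lemmas

We write $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{Ent}$ for Shannon entropy, and $\circ$ for the entrywise product of matrices. Pinsker's inequality is $\mathrm{TV}^2\le\mathrm{KL}/2$.

Rescale $(X_j,X_k)$ by $(1-\rho^2)^{-1/2}$, where $\rho=\rho_{jk}$, and integrate out the two lengths. This gives the density of $(U_j,U_k)$ with respect to $\sigma\otimes\sigma$:
$$f_\rho(u,u')=(1-\rho^2)^{m/2}\,E\exp\big(\rho\chi\chi'\langle u,u'\rangle\big),\tag{A.1}$$
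where $\chi,\chi'$ are independent chi variables with $m$ degrees of freedom.

Let $G,G'$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $\rho I_m$. Let $a_i$ be the squared norm of the degree-$i$ Hermite component of a function $F$. Mehler's formula states that
$$\operatorname{Cov}(F(G),F(G'))=\sum_{i\ge1}a_i\rho^i.\tag{A.2}$$
By the Schur product theorem, $\|R^{\circ i}\|\le\|R\|$ for every correlation matrix $R$ and every $i\ge1$.

The first lemma shows that independent noise allows each U-score to be generated, almost exactly, from a label with few possible values.

**Lemma 1.** *Let $0<\eta\le1$ and $D=D(\eta)\le p$. Let $Y\sim N(0,(1-\eta/2)I_m)$, and let $U$ be the direction of $Y+\sqrt{\eta/2}\,Z$, with $Z$ an independent standard Gaussian vector. There is a Markov chain $Y\to W\to V\to\tilde U$ with the following properties.*

1. *The kernel from $Y$ to $W\in S^d$ commutes with rotations. In particular, $W\sim\sigma$.*
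2. *The label $V$ takes at most $D$ values. Its probabilities $\pi(v\mid w)$ and $\bar\pi_v=\int\pi(v\mid w)\,\sigma(dw)>0$ satisfy $\pi(v\mid w)\le2D\bar\pi_v$.*
3. *Given $V=v$, the law of $\tilde U$ is $\kappa_v(du)=\pi(v\mid u)\,\sigma(du)/\bar\pi_v$. Thus $(\tilde U,V)$ has the same law as $(W,V)$.*
4. *$E\,\mathrm{TV}\big(\mathcal L(U\mid Y),\mathcal L(\tilde U\mid Y)\big)\le2p^{-2}$.*

*Proof.* Put $b=d+\log p$, $s=\eta/(32b)$ and $L=\lceil32b/\sqrt\eta\rceil$.

*Step 1: spherical Brownian motion.* Realize the noise as $\beta_{\eta/2}$, for a standard Brownian motion $\beta$ in $\mathbb R^m$. The skew-product representation (Itô and McKean, 1965, §7.15) gives
$$U=\Theta(A),\qquad A=\int_0^{\eta/2}|Y+\beta_t|^{-2}\,dt.$$
Given $Y$, the process $\Theta$ is a spherical Brownian motion started at $Y/|Y|$ and independent of $A$.

Unconditionally, $(Y+\beta_t)_{0\le t\le\eta/2}$ is distributed as a standard Brownian motion on $[1-\eta/2,1]$. Doob's inequality for $\exp(|\cdot|^2/4)$ therefore gives
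$$P(A<2s)\le P\Big(\sup_{t\le1}|\beta_t|^2>8b\Big)\le2^{m/2}e^{-2b}\le p^{-2}.$$
Set $W=\Theta((A-2s)_+)$, which satisfies property 1, and set $U^*=\Theta((A-2s)_++2s)$. Then $P(U^*\ne U)\le p^{-2}$. Given $(Y,W)$, the point $U^*$ has density $T_{2s}(W,\cdot)$ with respect to $\sigma$, where
$$T_s(w,u)=\sum_{\ell\ge0}e^{-s\ell(\ell+d-1)/2}\,d_\ell\,P_\ell(\langle w,u\rangle)$$
is the heat kernel. Here $P_\ell$ is the normalized Gegenbauer polynomial, with $|P_\ell|\le1$, and $d_\ell\le\binom{\ell+d}{d}$ is the dimension of the spherical harmonics of degree $\ell$.

*Step 2: truncation.* Write $T_s=\Pi+\mathcal R$, where $\Pi$ contains the terms with $\ell\le L$. For $\ell>L$ we have $\ell^2/2\ge L^2/4+L\ell/4$. Also $sL^2\ge32b$, $sL\ge\sqrt\eta$ and $\eta^{-d}\le D^2\le p^2$. Hence
$$|\mathcal R|\le e^{-sL^2/4}\big(1-e^{-sL/4}\big)^{-(d+1)}\le e^{-8b}(5/\sqrt\eta)^{2d}\le p^{-6}=:\zeta.$$

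*Step 3: cubature.* Tchakaloff's theorem provides nodes $v\in S^d$ and weights $\omega_v>0$ that integrate exactly, with respect to $\sigma$, all polynomials of degree at most $2L$. The number of nodes is at most the dimension of this space of functions on $S^d$. Since $2L+d\le66b/\sqrt\eta$, that dimension is at most
$$2\binom{2L+d}{d}\le2\Big(\frac{66eb}{d\sqrt\eta}\Big)^d\le D.$$
The same count gives $T_s\le\sum_{\ell\le L}d_\ell+\zeta\le D$.

Exactness shows that $g(w)=\sum_v\omega_vT_s(w,v)$ lies in $[1-\zeta,1+\zeta]$. Define
$$\pi(v\mid w)=\omega_vT_s(w,v)/g(w).$$
Then $\omega_v/(1+\zeta)\le\bar\pi_v\le\omega_v/(1-\zeta)$, and property 2 follows. We take property 3 as the definition of $\tilde U$.

The cubature is exact for $v\mapsto\Pi(w,v)\Pi(v,u)$. This product differs from $T_s(w,v)T_s(v,u)$ by at most $\zeta\,[T_s(w,v)+T_s(v,u)+\zeta]$. By the semigroup property,
$$\Big|\sum_v\omega_vT_s(w,v)T_s(v,u)-T_{2s}(w,u)\Big|\le2\zeta(2+3\zeta)\le5\zeta.$$
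The density of $\tilde U$ given $W=w$ therefore satisfies
$$\sum_v\frac{\pi(v\mid w)\pi(v\mid u)}{\bar\pi_v}\ge\frac{1-\zeta}{(1+\zeta)^2}\sum_v\omega_vT_s(w,v)T_s(v,u)\ge(1-3\zeta)T_{2s}(w,u)-5\zeta.$$
So this law is within $8\zeta$ of $T_{2s}(w,\cdot)$ in total variation. As $p^{-2}+8\zeta\le2p^{-2}$, property 4 holds. ∎

**The label model.** If $\eta\le\lambda_{\min}(\Sigma)$, write $X_j=Y_j+\sqrt{\eta/2}\,Z_j$. Here $Y$ has covariance $(\Sigma-\frac\eta2I)\otimes I_m$, and the $Z_j$ are independent standard Gaussian vectors. Apply Lemma 1 independently to each $Y_j$, obtaining $(W_j,V_j,\tilde U_j)$. By property 4, replacing any of the $U_j$ by the $\tilde U_j$ changes their joint law with $Y$ by at most $2/p$.

Let $e_v$ be the coordinate vector of the label $v$, and define the counts
$$N=\sum_je_{V_j},\qquad N_{-B}=\sum_{j\notin B}e_{V_j}.$$
There are at most $(p+1)^D$ possible values of $N$, so
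$$\mathrm{Ent}(N)\le\mathcal H:=D\log(p+1).\tag{A.3}$$
In the label model, the unordered collection outside $B$ is generated from $N_{-B}$ alone, by drawing $(N_{-B})_v$ independent points from each $\kappa_v$. We call this kernel *decoding*. It does not depend on $B$. We extend it arbitrarily to vectors with negative entries.

The second lemma shows that a variable of small entropy cannot be informative about many disjoint tuples. It is an entropy form of a Brascamp–Lieb inequality, in the sense of Carlen and Cordero-Erausquin (2009).

**Lemma 2.** *Let $Y$ be Gaussian with any mean and covariance $S\otimes I_m$, where $S\succ0$. Given $Y$, let $\xi_1,\ldots,\xi_p$ be independent finite-valued variables, the law of $\xi_j$ depending only on $Y_j$. For any finite-valued $N$ and any family $\mathcal B$ of disjoint tuples,*
$$\sum_{B\in\mathcal B}c_B\,I(\xi_B;N)\le\mathrm{Ent}(N),\qquad c_B=\frac{\lambda_{\min}(S_B)}{\lambda_{\max}(S)}.$$

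*Proof.* Theorem 1 of Chen et al. (2015) states the following. If jointly Gaussian vectors $G_i$ have covariance $(M_{ii'})\preceq\operatorname{diag}(t_iM_{ii})$, then $E\prod_if_i(G_i)\le\prod_i(Ef_i(G_i)^{t_i})^{1/t_i}$ for all $f_i\ge0$.

The hypothesis holds for the vectors $Y_B$ with $t_B=1/c_B\ge1$. By conditional independence and Jensen's inequality, the conclusion then also holds for functions of the $\xi_B$.

Fix a value $x$ of $N$, and let $l_B$ be the density of $\mathcal L(\xi_B\mid N=x)$ with respect to $\mathcal L(\xi_B)$. Then
$$1\ge E\prod_Bl_B(\xi_B)^{c_B}\ge P(N=x)\exp\Big(\sum_Bc_B\,E[\log l_B(\xi_B)\mid N=x]\Big).$$
Take logarithms and average over $x$. ∎

### A.2 Proof of Theorem 1

The left side is at most $p$, so we may assume $D(\tau)\le p$. Use the label model with $\eta=\tau$. For $S=\Sigma-\frac\tau2I$ we have $c_B\ge\lambda_{\min}(\Sigma_B)/(2K)$. Lemma 2 and (A.3) give
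$$\sum_{B\in\mathcal B}\lambda_{\min}(\Sigma_B)\,I(V_B;N)\le2K\mathcal H.\tag{A.4}$$
Thus $N_{-B}$ can be simulated from the labels $V_B$. We must show that it can also be simulated from the noisier $\tilde U_B$.

*Step 1: the law of the counts is insensitive to small shifts.* Define
$$\delta(v,v')=\mathrm{TV}\big(\mathcal L(N-e_v),\mathcal L(N-e_{v'})\big).$$
For each $j$, draw a second label $V_j'$ independently from $\pi(\cdot\mid W_j)$. Apply Lemma 2 to singletons, with $\xi_j=(V_j,V_j')$. Some $j$ has $I(V_j,V_j';N)\le2K\mathcal H/p$.

Let $\mu_{v,v'}$ be the law of $N_{-j}$ given $(V_j,V_j')=(v,v')$. By Pinsker's inequality,
$$\sum_{v,v'}P(V_j=v,V_j'=v')\,\mathrm{TV}\big(\mu_{v,v'},\mathcal L(N-e_v)\big)\le\sqrt{K\mathcal H/p}.$$
The law of $(V_j,V_j',N_{-j})$ is symmetric in its first two coordinates. The same bound therefore holds with $e_{v'}$ in place of $e_v$. The triangle inequality gives
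$$\bar\delta:=\sum_{v,v'}\delta(v,v')\int\pi(v\mid w)\pi(v'\mid w)\,\sigma(dw)\le2\sqrt{K\mathcal H/p}.\tag{A.5}$$
The quantity $\bar\delta$ does not involve $j$.

*Step 2: the kernel.* Given points $u_1,\ldots,u_q$, the kernel $Q$ draws labels $V_i''\sim\pi(\cdot\mid u_i)$ and an independent copy $N^*$ of $N$. It then decodes $N^*-\sum_ie_{V_i''}$.

Given $V_B$, the points $\tilde U_B$ are independent of $N$. By Pinsker's inequality, the law of $(\tilde U_B,N_{-B})$ is within $\sqrt{I(V_B;N)/2}$ of the law of
$$\Big(\tilde U_B,\ N^*-\sum_{j\in B}e_{V_j}\Big).$$
Now draw $V_j''\sim\pi(\cdot\mid\tilde U_j)$ for $j\in B$. Conditionally on $(V_B,\tilde U_B,V_B'')$, replacing each $V_j$ by $V_j''$ in the last display costs at most $\sum_{j\in B}\delta(V_j,V_j'')$. By property 3 of Lemma 1, each term has expectation $\bar\delta$.

Decode, and pass between $\tilde U$ and $U$ in both of the laws being compared. This gives
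$$\Delta_Q(B)\le\sqrt{I(V_B;N)/2}+2q\sqrt{K\mathcal H/p}+4/p.$$
Square this bound, multiply by $\lambda_{\min}(\Sigma_B)\le1$, and sum over the at most $p/q$ tuples. By (A.4), the result is at most
$$3\,(K\mathcal H+4qK\mathcal H+16/p)\le16qK\mathcal H.\qquad∎$$

### A.3 Proof of Corollary 1

Put $t=p^{-\epsilon/4}$. Under the hypotheses, $K\mathcal H\le p^{1-\epsilon+o(1)}$. Call an ordered pair bad if $1-|\rho_{jk}|\ge t$ and $\Delta_Q(j,k)>t$. Since $\lambda_{\min}(\Sigma_{(j,k)})=1-|\rho_{jk}|$, a maximal family of disjoint bad pairs has at most $32K\mathcal H/t^3$ members. Every bad pair meets one of them. For $q=1$, at most $16K\mathcal H/t^2$ features have $\Delta_Q(j)>t$.

Let $\mathcal X$ contain these features and those of the maximal family. Then $|\mathcal X|\le p^{1-\epsilon/4+o(1)}$.

For an edge rule, put $\psi_0(u,u')=\int\phi(u,u',c)\,Q(dc\mid u,u')$. Then
$$|E\phi_{jk}-E\psi_0(U_j,U_k)|\le\Delta_Q(j,k).$$
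Let $\psi(r)$ be the conditional expectation of $\psi_0$ under $\sigma\otimes\sigma$ given $\langle u,u'\rangle=r$. The density (A.1) depends only on $\langle u,u'\rangle$, so $E\psi_0(U_j,U_k)=E\psi(r_{jk})$. This proves (a). Part (b) follows in the same way, because every $U_j$ has law $\sigma$. ∎

### A.4 Proof of Theorem 2

Put $K=p^{1/2-\epsilon}$ and $D=D(\tau)$. Choose $\gamma\le\epsilon\tau/66$ so small that $D\le p^{\epsilon/8}$ whenever $n\le\gamma\log p$. This is possible because $x\log[360(1+1/x)/\sqrt\tau]\to0$ as $x\to0$. We may assume that $p$ is large. Constants $C$ depend only on $\tau$, $\epsilon$ and $q$.

We resample the contribution of $B$ to all other features. We show that this moves the counts by much less than their natural fluctuation.

*Step 1: label probabilities.* Use the label model with $\eta=\tau$, but multiply each $Y_j$ by an independent random sign before generating its label. Decoding $N_{-B}$ then reproduces $C_B^\pm$, jointly with $U_B$, up to error $2/p$.

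Split further $Y_j=G_j+\sqrt{\tau/4}\,Z_j'$, where $G$ has covariance $(\Sigma-\frac{3\tau}4I)\otimes I_m$ and the $Z_j'$ are independent standard Gaussian vectors. The correlation matrix $R$ of the $G_j$ satisfies $\|R\|\le4K$.

Let $F_v(g)=P(V_j=v\mid G_j=g)$, and let $a_{vi}$ be its Hermite weights under the law of $G_j$. Since $F_v$ is even, $a_{v1}=0$. The function $P(V_j=v\mid Y_j)$ has mean $\bar\pi_v$ and is at most $2D\bar\pi_v$, so its squared norm is at most $2D\bar\pi_v^2$. Conditioning on $G_j$ multiplies its $i$-th Hermite weight by
$$\Big(\frac{1-3\tau/4}{1-\tau/2}\Big)^i\le(1-\tau/4)^i\le\frac4{\tau i}.$$
Hence
$$\sum_ii\,a_{vi}\le8D\bar\pi_v^2/\tau.\tag{A.6}$$

The inequality $|x-g|^2\le2|x|^2+2|g|^2$ shows that, as measures,
$$N(g,\tfrac\tau4I_m)\ge2^{-m/2}e^{-4|g|^2/\tau}\,N(0,\tfrac\tau8I_m).$$
A rotation-invariant input to Lemma 1 produces a label with law $\bar\pi$. Since $33\gamma/\tau\le\epsilon/2$, we obtain
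$$F_v(g)\ge\theta\bar\pi_v\quad\text{for all }v\text{ whenever }|g|^2\le8\gamma\log p,\qquad\theta:=p^{-\epsilon/2}.\tag{A.7}$$

*Step 2: resampling.* Fix a reference $q$-tuple $B_0$. For a given $B$, let $J$ be the complement of $B\cup B_0$. Write $G=G^0+E[G\mid G_B]$, where $G^0$ is independent of $G_B$. Form $G'$ by replacing $G_B$ in the second term with an independent copy.

Then $G'$ has the law of $G$ and is independent of $G_B$. The cross-correlation matrix of $G$ and $G'$ is $R-P$, where $P=R_{\cdot B}R_{BB}^{-1}R_{B\cdot}$. We have $0\preceq P\preceq R$ and $\operatorname{rank}P=q$, so $\operatorname{tr}P\le4qK$.

Telescoping and the Schur product theorem give $R^{\circ i}-(R-P)^{\circ i}\preceq i\,P\circ R^{\circ(i-1)}$. For $i\ge2$, the entries of the left side indexed by $J\times J$ therefore sum to at most $i\,\|R\|\operatorname{tr}P$. Using (A.2), (A.6) and $a_{v1}=0$, we get
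$$E\Big(\sum_{j\in J}[F_v(G_j)-F_v(G_j')]\Big)^2\le CDK^2\bar\pi_v^2.\tag{A.8}$$
For a single $j$, (A.2) gives $E[F_v(G_j)-F_v(G_j')]^2\le2P_{jj}\sum_ii\,a_{vi}$. By Cauchy–Schwarz,
$$\sum_{j\in J}E|F_v(G_j)-F_v(G_j')|\le C\bar\pi_v\sqrt{DpK}.\tag{A.9}$$

*Step 3: coupling the labels.* Given $(G,G')$, generate labels $V_j$ and $V_j'$ with laws $F_\cdot(G_j)$ and $F_\cdot(G_j')$, independently over $j$ and independently of $U_B$. For $j\in J$, couple the two labels maximally.

Call $j\in J$ good if $|G_j|^2$ and $|G_j'|^2$ are both at most $8\gamma\log p$. By (A.7), the maximal coupling at a good index can be arranged so that, with probability $\theta$, both labels equal one fresh draw from $\bar\pi$. Call these *blanket draws*, and let $M$ be their number.

We have $P(|G_j|^2>8\gamma\log p)\le2^{m/2}p^{-2\gamma}\le p^{-\gamma}$. By Markov's inequality, at least $p/2$ indices are good with probability $1-O(p^{-\gamma})$. Chebyshev's inequality then gives $P(M<\theta p/4)=O(p^{-\gamma})$.

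Let $N'_{-B_0}=\sum_{j\notin B_0}e_{V_j'}$. This vector is independent of $U_B$, and its law does not depend on $B$. Let $Q$ be the law obtained by decoding it.

Put $z=N_{-B}-N'_{-B_0}$, whose entries sum to zero. Indices outside $J$ contribute at most $2q\bar\pi_v$ to $E|z_v|$. Given $(G,G')$, the contribution of $J$ to $z_v$ has the mean that appears in (A.8). By maximality of the coupling, its variance is at most $\sum_{j\in J}|F_v(G_j)-F_v(G_j')|$. Thus
$$E|z_v|\le C\sqrt D\,K\bar\pi_v+C\sqrt{\bar\pi_v}\,(DpK)^{1/4}.$$
Since $\epsilon\le1/8$, we have $(pK)^{1/4}\le K$, and so
$$E\sum_v|z_v|/\sqrt{\bar\pi_v}\le CD^2p^{1/2-\epsilon}.\tag{A.10}$$

*Step 4: the blanket hides the shift.* Let $\mathbf M_h$ be multinomial with $h$ trials and probabilities $\bar\pi$. The likelihood ratio of $\mathbf M_h+e_v$ to $\mathbf M_{h+1}$ at $x$ is $x_v/((h+1)\bar\pi_v)$. By the binomial variance formula, their total variation distance is at most $\frac12((h+1)\bar\pi_v)^{-1/2}$. Writing an integer vector $z$ with zero sum as a sum of differences $e_v-e_{v'}$, we obtain
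$$\mathrm{TV}\big(\mathcal L(\mathbf M_h),\mathcal L(\mathbf M_h+z)\big)\le\frac1{2\sqrt{h+1}}\sum_v\frac{|z_v|}{\sqrt{\bar\pi_v}}.$$

Condition on $G$, $G'$, $U_B$, the locations of the blanket draws, and all other labels. Then $N_{-B}$ and $N'_{-B_0}$ are translates of $\mathbf M_M$ that differ by the fixed vector $z$. By (A.10),
$$\mathrm{TV}\big(\mathcal L(U_B,N_{-B}),\mathcal L(U_B,N'_{-B_0})\big)\le O(p^{-\gamma})+\frac{CD^2p^{1/2-\epsilon}}{\sqrt{\theta p}}=O(p^{-\gamma}+p^{-\epsilon/2}).$$
Decoding completes the proof. ∎

### A.5 Proof of Theorem 3

(a) Put $w=(K\tau^{-d/2}/p)^{1/(2d)}$. Then $w\to\infty$, and $\tau\to0$ because $K\le p$. Let $h=\lfloor K/2\rfloor\ge2$, and define
$$R=\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix},\qquad E_h=(1-4\tau)\mathbf 1\mathbf 1^\top+4\tau I_h.$$
Let $\Sigma$ consist of $\lfloor p/(6h)\rfloor$ diagonal blocks equal to the Kronecker product $R\otimes E_h$. The remaining features, at least $p/2$ of them, are isolated. The eigenvalues of $R$ lie in $[1/4,2]$ and those of $E_h$ in $[4\tau,h]$. Hence those of $\Sigma$ lie in $[\tau,K]$.

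Each block has inverse $R^{-1}\otimes E_h^{-1}$. So its features $(1,i)$ and $(2,i)$ have marginal correlation $0$ and partial correlation $-1/3$, as in $R$. There are $h\lfloor p/(6h)\rfloor\ge p/12$ such disjoint pairs.

Flag feature $j$ if at least $(h-1)/2$ other features $l$ satisfy $1-r_{jl}^2\le\tau w^2$. Report a pair if both members are flagged. This rule is invariant and two-sided.

A feature $j$ in a block has $h-1$ partners $l$ with $\rho_{jl}=1-4\tau$. For these, $1-r_{jl}^2\le|X_j-X_l|^2/|X_j|^2$. Therefore
$$P(1-r_{jl}^2>\tau w^2)\le P(|X_j-X_l|^2>\tau wm)+P(|X_j|^2<m/w)\le8/w+(e/w)^{m/2}\to0.$$
Markov's inequality, applied to the number of failing partners, shows that $j$ is flagged with probability $1-o(1)$.

For an isolated feature, each $1-r_{jl}^2$ has the $\mathrm{Beta}(d/2,1/2)$ law. This law is stochastically larger than $\mathrm{Beta}(d/2,1)$, so $P(1-r_{jl}^2\le x)\le x^{d/2}$. The feature is flagged with probability at most
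$$\frac{2p\,\tau^{d/2}w^d}{h-1}=O(w^{-d})\to0.$$
Pairs of isolated features supply the required non-edges.

(b) Let $\Sigma$ have one block of size $\lfloor K\rfloor$ and one of size $2$, each with all correlations $1/2$. Let the other features be isolated. Define $\phi_{jk}=\langle U_j,\hat w\rangle^2$, where $\hat w$ is a leading unit eigenvector of $\sum_{l\ne j,k}U_lU_l^\top$. For the block of size $2$, $\hat w$ is independent of $U_j$, so $E\phi_{jk}=1/m$.

In the large block, write $X_l=(F+Z_l)/\sqrt2$ with independent standard Gaussian vectors, and put $w=F/|F|$. By rotational symmetry about $w$,
$$E[U_lU_l^\top\mid F]=a\,ww^\top+\frac{1-a}{m-1}(I-ww^\top),\qquad a=E[\langle U_l,w\rangle^2\mid F].$$
The even part of the conditional density of $U_l$ is proportional to $E\cosh(\chi|F|\langle u,w\rangle)$, with the expectation taken over $\chi$. This is strictly increasing in $|\langle u,w\rangle|$, so $a>1/m$.

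Given $F$, the matrix defining $\hat w$ thus has a mean with leading eigenvector $w$ and spectral gap of order $K$. Its fluctuations are $O_P(\sqrt p)$. Hence $\hat w\hat w^\top\to ww^\top$ in probability. For a pair in the large block, $E\phi_{jk}\to Ea>1/m$. ∎

### A.6 Proof of Theorem 4

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Let $\Gamma$ have columns $\sqrt{\lambda_i-\lambda_{\nu+1}}\,w_i$ for $i\le\nu$. Then $\Sigma=\Gamma\Gamma^\top+\Sigma'$, where
$$\tau I\preceq\Sigma'\preceq\lambda_{\nu+1}I\preceq(p/\nu)I.$$
Use the label model with $\eta=\tau/\log p$, so that $\mathcal H=O((\log p)^{3n/2-2})$. Viewing $Y$ as an $m\times p$ matrix, write $Y=F\Gamma^\top+Y'$. Here $F$ is an $m\times\nu$ standard Gaussian matrix, and $Y'$ is independent with covariance $(\Sigma'-\frac\eta2I)\otimes I_m$. Lemma 2, applied conditionally on $F$, gives
$$\sum_{B\in\mathcal B}I(V_B;N\mid F)\le\frac{2p\mathcal H}{\tau\nu}=O\big(p/(\log p)^2\big).\tag{A.11}$$

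Define a simulation with input $(y_1,y_2,F)$. It generates labels $v_1,v_2$ and points $\tilde u_1,\tilde u_2$ from $y_1,y_2$ by Lemma 1. It draws $N^*$ from $\mathcal L(N\mid F)$, decodes $N^*-e_{v_1}-e_{v_2}$, and evaluates $\phi$ at the two points and the decoded collection. Let $\psi_0(y_1,y_2,F)$ be the expected output. By Pinsker's and Jensen's inequalities,
$$|E\phi_B-E\psi_0(Y_B,F)|\le\sqrt{I(V_B;N\mid F)/2}+2/p.\tag{A.12}$$

Given $F$, the Gaussian vectors $X_B$ and $Y_B$ in $\mathbb R^{2m}$ have the same mean. Their covariances differ by $\frac\eta2I$ and are at least $\frac\tau2I$. The Kullback–Leibler divergence of the first law from the second is at most $\frac m2(\eta/\tau)^2$. So replacing $Y_B$ by $X_B$ in (A.12) costs $O(1/\log p)$.

Finally, the law of $F$ given $X$ is Gaussian with constant covariance and mean $X\Sigma^{-1}\Gamma$. This mean is a function of $\Xi_\nu$. Averaging $\psi_0$ over this law gives a function $\psi$ with $E\psi(X_B,\Xi_\nu)=E\psi_0(X_B,F)$ for every $B$. Square the error bounds, sum over $\mathcal B$, and use (A.11). ∎

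### A.7 Proof of Corollary 2

Since $\mathcal M_p(\tau,\epsilon)\subset\mathcal M_p(\tau/4,\epsilon)$, Theorem 2 applies to both classes with $\gamma=\gamma(\tau/4,\epsilon)$. Part (c) is its case $q=1$.

(a) Put $\psi_0(u,u')=\int\phi(u,u',c)\,Q(dc)$. This function is even in each argument, and $E\phi_{jk}=E\psi_0(U_j,U_k)+o(1)$ uniformly over pairs.

Since $|\rho_{jk}|\le1-\tau$, Pinsker's inequality applied to $(X_j,X_k)$ gives
$$\mathrm{TV}\big(\mathcal L(U_j,U_k),\sigma\otimes\sigma\big)^2\le-\tfrac m4\log(1-\rho_{jk}^2)\le m\rho_{jk}^2/(4\tau).$$
The average of $\rho_{jk}^2$ over ordered pairs is at most $\lambda_{\max}/(p-1)$. Averaging over pairs therefore shows that $\int\psi_0\,d(\sigma\otimes\sigma)\to\alpha$.

By (A.1), the even part of $f_\rho$ is nondecreasing in $|\langle u,u'\rangle|$. By the Neyman–Pearson lemma, thresholding $|r_{jk}|$ is most powerful among even tests of a given level, for every $\rho$. Its power is concave and nondecreasing in the level. A change of $o(1)$ in the level near $\alpha>0$ thus changes the power by $o(1)$, uniformly in $\rho$ and $n$. This proves the bound. The same averaging shows that thresholding at $c_\alpha$ reports an expected fraction $\alpha+o(1)$ of pairs, so it attains the bound.

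Now fix $n$. By (A.2), each entry of $\sum_jU_jU_j^\top$ has variance at most $p\lambda_{\max}=o(p^2)$. Hence $A_j=\frac mp\sum_{l\ne j}U_lU_l^\top$ converges to $I_m$ in probability, uniformly in $j$. The PARSEC statistic is
$$H_{jk}=\langle U_j,A_j^{-1}U_k\rangle/|A_j^{-1}U_k|.$$
So $\max_{j\ne k}|H_{jk}-r_{jk}|\to0$ in probability, as in Neo et al. (2025). The densities $f_\rho$ are uniformly bounded for $|\rho|\le1-\tau$. It follows that thresholding $|H_{jk}|$ at $c_\alpha$ also attains the bound.

(b) Fix a pair $(j,k)$, put $\rho=\rho_{jk}$, and choose a third feature $l$. Define $\Sigma'$ by keeping the joint law of the other $p-3$ features and replacing these three by an independent Gaussian Markov chain $j-l-k$. Give the chain successive correlations $\sqrt{|\rho|}$ and $\operatorname{sgn}(\rho)\sqrt{|\rho|}$.

Under $\Sigma'$, the pair $(j,k)$ is a non-edge with marginal correlation $\rho$. The eigenvalues of the chain are at most $3$ and at least
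$$\frac{1-\sqrt{|\rho|}}{1+\sqrt{|\rho|}}\ge\frac{1-|\rho|}4\ge\frac\tau4.$$
So $\Sigma'\in\mathcal M_p(\tau/4,\epsilon)$ for large $p$.

By Theorem 2 with $q=3$, under $\Sigma$ the point $U_l$ is asymptotically independent of $C^\pm_{(j,k,l)}$. Under $\Sigma'$ they are exactly independent, with the same marginal laws. Hence the laws of $C^\pm_{(j,k)}$ under the two models differ by $O(p^{-\gamma})$.

By Theorem 2 with $q=2$, under each model the joint law of $(U_j,U_k)$ and $C^\pm_{(j,k)}$ is within $O(p^{-\gamma})$ of the product of its marginals. The law of $(U_j,U_k)$ is the same in both models. Therefore
$$E_\Sigma\,\phi_{jk}\le E_{\Sigma'}\,\phi_{jk}+O(p^{-\gamma})\le\alpha+O(p^{-\gamma}),$$
uniformly over pairs. ∎
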